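# Moments Beyond Permanents and Hafnians: Optimal Sources for Boson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchi, Mariano, Parisi, Pascazio and Scardicchio found that, in dilute boson sampling with single photons or squeezed light, the normalized moments of order $k\ge3$ of the output probabilities grow exponentially with the number $n$ of photons. We study how far a change of input can reduce this growth. In the Gaussian model of a dilute interferometer, for every $n$-photon input and every fixed real $k>1$, we prove a one-parameter variational formula for the $k$-th moment, exact up to a factor $e^{o(n)}$. For integer $k$, no pure squeezed vacuum improves on the Hafnian rate. Over independent pure sources, each emitting a fixed number of at most $r$ photons, the infimum of the rate is $\max\{0,(1+1/r)\ln k!-k\ln k\}$. Pure pair sources can keep the first eleven moments bounded, but never the twelfth. For Bell pairs the second and third moments tend to $4$ and $48$. With $m\gg n^2$ modes, their ideal cross-entropy score can therefore be estimated from a number of samples independent of $n$.

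## I. INTRODUCTION

A deep random circuit produces speckle: its output probabilities, in units of their mean, follow the Porter–Thomas law, whose moments are $k!$. A random interferometer scrambles much less. It acts on each photon separately, and the statistics at its output remember the input.

For single photons the output amplitudes are permanents [2], and for squeezed light they are Hafnians [3]. Let $Y$ be the probability of a collision-free $n$-photon outcome in units of its mean. For single photons in the dilute limit, Aaronson and Arkhipov found $\langle Y^2\rangle=n+1$ [2], and Nezami bounded the higher moments from below [4]. Facchi *et al.* [1] then obtained their asymptotics by a replica calculation. For integer $k\ge3$, the growth rate per photon is

$$\Lambda_{\mathbb C}(k)=2\ln k!-k\ln k \tag{1}$$

for single photons, and $\Lambda_{\mathbb C}(k)/2$ for infinitely many equally squeezed modes. They concluded that squeezed light has the lighter tail, and that in both cases the cross-entropy estimator has an exponentially large relative variance.

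For other inputs, earlier work concerns mainly the second moment. Kolarovszki *et al.* expressed it through the purities of the reduced states of the particles, and stressed the role of particle entanglement [5] (see also [6]). Its dependence on the squeezed input was studied in [7,8]. The anticoncentration of the Gaussian permanent, proved by Koehler and Leung [9], concerns the opposite tail. We know of no earlier determination of the growth of higher moments for general inputs.

Here we treat the input as a variable, and ask how small the rates of [1] can be made.

Section II defines the Gaussian model and extends the duality of [1] to any pure input. Section III gives a variational formula for the moments of any $n$-photon input, pure or mixed, at exponential order. Its lower bound is an interpolation in the spirit of Guerra [11]. Its upper bound borrows from Mourrat's Hamilton–Jacobi method the idea of proving concentration only at the maximum of a suitable function [12].

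Section IV optimizes the integer moments over pure squeezed vacua and over independent pure sources of fixed photon number, and solves the second and third moments for Bell pairs. Section V transfers these results to lossless Haar-random interferometers with $m\gg n^2$ modes. The Appendix contains the longer estimates.

## II. INPUT STATES AND THEIR REPLICA REPRESENTATION

Throughout, $\xi$ and $\eta$ are independent vectors of i.i.d. circular complex Gaussians of unit variance.

A pure state of $n$ photons in $K$ modes is $f(\hat a^\dagger)|0\rangle$, where $f$ is a homogeneous polynomial of degree $n$ on $\mathbb C^K$ with $\mathbb E|f(\xi)|^2=1$. A mixed state is described by a vector of such polynomials, normalized in the same way, with $|\cdot|$ the Euclidean norm.

After an interferometer $U$ with rows $U_i$, a set $S$ of $n$ distinct output modes is occupied with probability $p_S=|\prod_{i\in S}(U_i\cdot\partial)f|^2$. As in [1], we model the dilute regime by an $n\times K$ matrix $M$ of i.i.d. standard circular Gaussians:

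$$Y=\frac1{n!}\Big|\prod_{i=1}^n(M_i\cdot\partial)f\Big|^2,\qquad \langle Y\rangle=1. \tag{2}$$

The brackets denote the average over $M$. The choice $f=x_1\cdots x_n$ gives the permanent of $M$, and $f\propto(\sum_jx_j^2)^{n/2}$ gives the Hafnian of $MM^T$.

Let $f$ be pure and $k$ an integer. For a $k\times k$ matrix $z$, let $G_f(z)$ be the sum over the Wick pairings of

$$\prod_{a=1}^k f(x^a)\prod_{b=1}^k\overline{f(y^b)},$$

in which $x_j^a$ is contracted with $\bar y_l^b$ with weight $z_{ab}\delta_{jl}$. The polynomial $G_f$ is multiplicative over factors of $f$ that involve disjoint modes.

Write $f=\frac1{n!}\sum T_{j_1\dots j_n}x_{j_1}\cdots x_{j_n}$ with $T$ symmetric. Let $A$ be a $k\times k$ matrix of nonnegative integers with all row and column sums $n$, and put $A!=\prod_{ab}A_{ab}!$. Denote by $t(A)$ the contraction of $k$ copies of $T$ with $k$ copies of $\bar T$ in which copies $a$ and $b$ share $A_{ab}$ indices.

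Wick's theorem, applied to each row of $M$, gives $n!^k\langle Y^k\rangle=\sum_At(A)\,[z^A](\operatorname{per}z)^n$, where $[z^A]$ extracts a coefficient. In $G_f$ there are $n!^{2k}/A!$ pairings of type $A$, so $[z^A]G_f=t(A)/A!$. Hence

$$\langle Y^k\rangle=\sum_A\frac{A!}{n!^k}\;[z^A]G_f(z)\;[z^A](\operatorname{per}z)^n . \tag{3}$$

For single photons $G_f=(\operatorname{per}z)^n$, and (3) is the size–moment duality of [1,4,10].

## III. ARBITRARY INPUTS

Fix a real $k>1$, and let $C$ denote constants depending only on $k$. Let $\zeta$ be an exponential variable of mean one, and put $\psi(u)=\|1-u+u\zeta\|_k$, with $\|\cdot\|_k$ the $L^k$ norm. For $0\le\rho\le1$ define

$$Z_f(\rho)=\mathbb E_\xi\Big(\mathbb E_\eta\big|f(\sqrt\rho\,\xi+\sqrt{1-\rho}\,\eta)\big|^2\Big)^k,\qquad w(\rho)=\min_{0\le u\le1}\Big(\frac{\psi(u)}{1+(k-1)\rho u}\Big)^k. \tag{4}$$

Our first result is that, *for every $n$-photon input, pure or mixed, on any number of modes,*

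$$\max_\rho\,w(\rho)^nZ_f(\rho)\;\le\;\langle Y^k\rangle\;\le\;e^{Cn^{1-1/(4k+2)}}\max_\rho\,w(\rho)^nZ_f(\rho). \tag{5}$$

Since $Z_f$ is multiplicative, $n/r$ independent copies of an $r$-photon source $\varphi$ have the rate $\max_\rho[\ln w(\rho)+r^{-1}\ln Z_\varphi(\rho)]$.

For pure $f$ and integer $k$, $Z_f(\rho)$ is $G_f$ evaluated at the matrix with unit diagonal and all other entries $\rho$. The saddle point of [1] corresponds to $\rho=1$. At $\rho=0$ each amplitude is paired with a single conjugate amplitude, as for the Porter–Thomas law.

### A. The weight $w$

The function $\psi$ is $C^2$ on $[0,1]$, because $\mathbb E\zeta^{k-2}<\infty$. The strict Cauchy–Schwarz inequality gives $\psi''>0$. Moreover $\psi'(0)=0$ and $\psi'(1)=(1-1/k)\psi(1)$, so $\psi-u\psi'$ decreases from $1$ to $\psi(1)/k$. It follows that

$$u\longmapsto\rho=\frac{\psi'(u)}{(k-1)\,[\psi(u)-u\psi'(u)]}$$

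is a $C^1$ diffeomorphism of $[0,1]$. The tangent to $\psi$ at $u(\rho)$, as a function of $u'$, is proportional to $1+(k-1)\rho u'$. By convexity, $u(\rho)$ is therefore the minimizer in (4).

Put $\tau_*=1/[1+(k-1)\rho u(\rho)]$ and $q_*=u(\rho)\tau_*$. The definition of $w$ says that

$$\|\tau-q+q\zeta\|_k\ge w^{1/k}\,[\tau+(k-1)\rho q]\qquad(0\le q\le\tau). \tag{6}$$

At $(\tau_*,q_*)$ both sides equal $w^{1/k}$. With $\kappa=k(k-1)$, differentiation of (4) gives

$$(\ln w)'=-\kappa q_*,\qquad q_*\in C^1[0,1],\qquad q_*(0)=0,\qquad q_*(1)=1/k. \tag{7}$$

Finally, $w(0)=1$ and $w(1)=\Gamma(k+1)/k^k$.

### B. Adding one row at a time

Set $f_0=f$ and $f_{j+1}=d^{-1/2}(M_{j+1}\cdot\partial)f_j$, where $d=n-j$ is the degree of $f_j$. The functions

$$V_j(\rho)=w(\rho)^d\,\langle Z_{f_j}(\rho)\rangle$$

interpolate between $V_0=w^nZ_f$ and $V_n=\langle Y^k\rangle$.

Fix $j<n$. Almost surely $f_j\ne0$, so for $s>0$

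$$R(x,s)=\mathbb E_\eta|f_j(x+\sqrt s\,\eta)|^2=\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}|\partial^\alpha f_j(x)|^2>0. \tag{8}$$

This function solves $\partial_sR=\Delta R$, with $\Delta=\sum_i\partial_i\bar\partial_i$. Define

$$g=\ln R,\qquad \mu_i=\partial_ig,\qquad q=|\mu|^2,\qquad H_{il}=\partial_i\bar\partial_lg,\qquad \tau=\partial_sg=q+\operatorname{tr}H.$$

The Cauchy–Schwarz inequality gives $H\ge0$. Since (8) is a polynomial in $s$ of degree $d$ with nonnegative coefficients, $0\le q\le\tau\le d/s$. Applying the same bound to the derivatives of $f_j$ bounds every derivative of $g$ when $s$ stays away from zero. This justifies the differentiations below.

Let $[\,\cdot\,]$ be the average over $\xi,M_1,\dots,M_j$ with weight proportional to $R^k$, evaluated at $x=\sqrt\rho\,\xi$ and $s=1-\rho$, for $0<\rho<1$. The function $\Phi(s,h)=\ln\langle\mathbb E_\xi R(\sqrt h\,\xi,s)^k\rangle$ satisfies, at $(s,h)=(1-\rho,\rho)$,

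$$\partial_s\Phi=k[\tau],\qquad(\partial_h-\partial_s)\Phi=\kappa[q]. \tag{9}$$

Indeed, $\partial_h$ acts as $\Delta$ under the average, and $(\Delta-\partial_s)R^k=\kappa R^kq$. Homogeneity gives $\Phi(\lambda s,\lambda h)=\Phi(s,h)+kd\ln\lambda$, so Euler's identity yields

$$[\tau]+(k-1)\rho[q]=d. \tag{10}$$

Adding the row $a=M_{j+1}$ multiplies $R$ by $\Omega(a)/d$, where

$$\Omega(a)=|a\cdot\mu|^2+\sum_{il}H_{il}a_i\bar a_l .$$

Therefore

$$\frac{V_{j+1}}{V_j}=\frac{[\,\mathbb E_a\Omega(a)^k\,]}{w\,d^k}. \tag{11}$$

The nonnegative form $\Omega$ has trace $\tau$ and largest eigenvalue $\lambda_1\ge q$. Apply Jensen's inequality in the other eigendirections, and then (6):

$$\|\Omega\|_k\ge\|\tau-\lambda_1+\lambda_1\zeta\|_k\ge w^{1/k}\big(\tau+(k-1)\rho q\big).$$

Jensen's inequality and (10) now give $V_{j+1}\ge V_j$. This proves the lower bound in (5), the endpoints following by continuity. In particular, for every input and every $n$,

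$$\langle Y^k\rangle\ge\Big(\frac{\Gamma(k+1)}{k^k}\Big)^n\,\mathbb E|f(\xi)|^{2k}. \tag{12}$$

The upper bound in (5) is proved in the Appendix.

## IV. OPTIMAL SOURCES

In this section $k\ge2$ is an integer and the input is pure. Purity matters, since a maximally mixed input on very many modes has $Y\simeq1$.

### A. Squeezed light

Up to a change of modes, the $2N$-photon component of any pure squeezed vacuum is $f\propto P^N$, with $P=\sum_jt_jx_j^2$ and $t_j\ge0$. Expanding in monomials gives

$$\mathbb E|P(\xi)|^{2l}=l!\;\mathbb E\Big(2\sum_jt_j^2\gamma_j^2\Big)^l, \tag{13}$$

where the $\gamma_j$ are independent real standard Gaussians. Jensen's inequality then gives $\mathbb E|f|^{2k}\ge(kN)!/N!^k$. The right side is the largest multinomial coefficient, so it is at least $k^{kN}/(kN+1)^{k-1}$. By (12), with $n=2N$,

$$\langle Y^k\rangle\ge(kN+1)^{1-k}\,e^{n\Lambda_{\mathbb C}(k)/2}. \tag{14}$$

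Thus *no choice of squeezing parameters improves on the Hafnian rate of* [1].

### B. Independent sources of at most $r$ photons

Suppose that $f$ is a product of normalized homogeneous polynomials in disjoint sets of modes, each of degree between $1$ and $r$. Each factor may use any number of modes.

Every factor $\varphi$ satisfies $\nu_k:=\mathbb E|\varphi|^{2k}\ge k!$. To see this, put $L_\alpha=(\partial^\alpha\varphi)(\hat a^\dagger)$ and $L=L_0$. Normal ordering, which is the identity underlying Reznick's product inequality [13], gives

$$L^\dagger L=\sum_\alpha\frac{L_\alpha L_\alpha^\dagger}{\alpha!}\ge LL^\dagger+1.$$

The last term comes from the $\alpha$ of maximal degree. Take the expectation in $L^k|0\rangle$, and use Cauchy–Schwarz against $L^{k-1}|0\rangle$. This gives $\nu_{k+1}\ge\nu_k^2/\nu_{k-1}+\nu_k$, and by induction $\nu_{k+1}/\nu_k\ge k+1$.

There are at least $n/r$ factors, and $\langle Y^k\rangle\ge1$. So (12) shows that, *for every such input and every $n$,*

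$$\langle Y^k\rangle\ge e^{n\Lambda_r(k)},\qquad\Lambda_r(k)=\max\Big\{0,\ \Big(1+\frac1r\Big)\ln k!-k\ln k\Big\}. \tag{15}$$

At $r=1$ this is the rate (1). We now show that it is optimal for every $r$.

Let $r$ divide $n$, and take $n/r$ copies of the GHZ state on $rD$ modes,

$$\varphi=D^{-1/2}\sum_{l=1}^Dx_{1l}\,x_{2l}\cdots x_{rl}. \tag{16}$$

Write $z_\sigma=\prod_az_{a\sigma(a)}$. Pairing the $i$-th photons of the replicas by a permutation $\sigma_i$, we find

$$G(z):=G_\varphi(z)=\sum_{\sigma_1,\dots,\sigma_r\in S_k}D^{c-k}\,z_{\sigma_1}\cdots z_{\sigma_r}. \tag{17}$$

Here $c$ is the number of orbits of the group generated by the $\sigma_1^{-1}\sigma_i$, since the label $l$ must be constant on each orbit. Powers of matrices will be taken entrywise. On bounded sets, $G(z)=\operatorname{per}(z^r)+O(1/D)$.

In (3) put $Q=A/n$, a doubly stochastic matrix. Both polynomials have nonnegative coefficients. We can therefore bound their coefficients by evaluating them at $Q^\theta$ and $Q^{1-\theta}$, for any $0<\theta<1$. The term indexed by $A$ is then at most

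$$\frac{\prod_{ab}\omega(A_{ab})}{\omega(n)^k}\,B_\theta(Q)^n,\qquad B_\theta(Q)=G(Q^\theta)^{1/r}\operatorname{per}(Q^{1-\theta}). \tag{18}$$

Here $\omega(x)=x!\,e^x/x^x$ is increasing, with $1\le\omega(x)\le e\sqrt{x+1}$. The prefactor in (18) and the number of terms are polynomial in $n$.

We use the inequality of Bristiel and Caputo [14, Corollary 1.14], which extends that of Carlen, Lieb and Loss [15]. For $p\ge1$ and a nonnegative $k\times k$ matrix with rows $z_a$,

$$\operatorname{per}z\le\max\{1,\ k!/k^{k/p}\}\prod_a\|z_a\|_{\ell^p}. \tag{19}$$

Choose $\theta=1/(r+1)$ and $p=1+1/r$. Then $B_\theta(Q)\to\operatorname{per}(Q^{1/p})^p$ uniformly as $D\to\infty$. The rows of $Q^{1/p}$ have unit $\ell^p$ norm, so by (19) this limit is at most $e^{\Lambda_r(k)}$. Combining this with (15), we obtain our second result: *along multiples of $r$,*

$$\lim_{n\to\infty}\frac1n\ln\inf_f\langle Y^k\rangle=\Lambda_r(k), \tag{20}$$

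*where the infimum runs over the inputs of this subsection.*

A vanishing rate at order $k$ therefore requires $r\ge\ln k!/\ln(k^k/k!)$, which is $\ln k-1+o(1)$ for large $k$.

### C. Bounded moments

Below the transition we can find the limit of the moment itself. Let $r,D\ge2$, and let $\mathcal Q$ be the compact set of doubly stochastic matrices with mass at least $\epsilon_0$ outside the support of each permutation matrix. The Appendix shows that there is $\epsilon_0=\epsilon_0(k,r)>0$, independent of $D$, with the following property. If $B_\theta<1$ on $\mathcal Q$ for some $\theta$, then

$$\lim_{n\to\infty}\langle Y^k\rangle=k!\,\Big(\frac D{D-1}\Big)^{k(k-1)/2}. \tag{21}$$

Suppose that $k!^{\,p}<k^k$, with $p=1+1/r$. Choose $p'>p$ with $k!\le k^{k/p'}$. By (19),

$$\operatorname{per}(Q^{1/p})\le\prod_a\Big(\sum_bQ_{ab}^{p'/p}\Big)^{1/p'}<1\qquad\text{on }\mathcal Q.$$

By compactness and uniform convergence, *if $k!^{\,r+1}<k^{rk}$, then (21) holds for the sources (16) and every sufficiently large fixed $D$.*

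For pairs, the condition $k!^3<k^{2k}$ holds for $2\le k\le11$, whereas $12!>12^8$. Pairs of large dimension thus have eleven bounded moments, with limits as close as we wish to the Porter–Thomas values. By (15), the twelfth moment grows exponentially for every choice of independent pure pairs.

### D. Bell pairs

The simplest entangled case is $r=D=2$, the dual-rail Bell state $\varphi=(x_{11}x_{21}+x_{12}x_{22})/\sqrt2$. We take $\theta=1/2$.

For $k=2$, with $y=Q_{12}$, one has $\operatorname{per}\sqrt Q=1$ and $G(\sqrt Q)=1-y(1-y)$. For $k=3$, the Appendix proves that $B_{1/2}(Q)<1$ unless $Q$ is a permutation matrix. So (21) applies in both cases. For $k=4$ we use (12), with $\mathbb E|\varphi|^8=180$ from (13). This gives our third result: *for $n/2$ Bell pairs,*

$$\langle Y^2\rangle\to4,\qquad\langle Y^3\rangle\to48,\qquad\langle Y^4\rangle\ge(405/256)^{n/2}. \tag{22}$$

No smaller pure pair source keeps the third moment bounded. For a normalized pair on at most three modes, convexity shows that (13) is smallest when three $t_j$ are equal. Hence $\mathbb E|\varphi|^6\ge70/3$, and (12) gives $\langle Y^3\rangle\ge(280/243)^{n/2}$.

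## V. CONSEQUENCES FOR EXPERIMENTS

**Haar-random interferometers.** Let $U$ be Haar distributed on $m\ge\max(K,4n)$ modes. Put $\mathcal C=\binom mn$ and $Y_S=\mathcal Cp_S$, and let the brackets now also denote the average over $U$.

We use a standard comparison [16]. The homogeneous polynomials of degree $t$ on $n'\times m$ matrices, $n'\le m$, split into subspaces indexed by the partitions $\lambda$ of $t$ with at most $n'$ rows. These subspaces are orthogonal both for Gaussian matrices and for $n'$ rows of $U$. On each of them, the Gaussian mean square is $\prod_{(i,j)\in\lambda}(m+j-i)$ times the Haar mean square.

Every factor lies between $m-n'$ and $m+t$. Applying this to products of amplitudes, we obtain, for fixed integer $k$ and disjoint $S,S'$,

$$\langle Y_S^k\rangle=e^{O(n^2/m)}\langle Y^k\rangle,\qquad\langle Y_S^2Y_{S'}^2\rangle=e^{O(n^2/m)}\langle Y^2\rangle^2, \tag{23}$$

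uniformly in the input. The rates of the integer moments are therefore unchanged when $m\gg n$, and the limits (21) hold when $m\gg n^2$.

**The score of a fixed device.** Take Bell pairs and $m\gg n^2$, and put $\Xi_k=\mathcal C^{-1}\sum_SY_S^k$. The ideal linear cross-entropy score is $\Xi_2$.

The overlapping pairs $(S,S')$ form a fraction at most $n^2/m$ of all pairs. By Hölder's inequality they contribute at most $\Xi_3^{4/3}(n^2/m)^{1/3}$ to $\Xi_2^2$. This tends to zero in probability, because $\langle\Xi_3\rangle\to48$. By (23), the mean contribution of the disjoint pairs tends to $16$.

Also $\Xi_2^{3/2}\le\Xi_3$, so $\Xi_2$ is uniformly integrable. Every subsequential limit law of $\Xi_2$ thus has mean $4$ and second moment at most $16$. Hence $\Xi_2\to4$ in probability. For this input, the self-averaging of the score, which [1] assumes for single photons, is proved.

Now score each of $\mathcal M$ ideal samples by $Y_S$, or by zero if a collision occurs. Given $U$, one sample has mean $\Xi_2$ and variance $\Xi_3-\Xi_2^2$. The average of this variance is at most $32+o(1)$. By Chebyshev's inequality, the empirical mean $\widehat\Xi$ satisfies

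$$\limsup_{n\to\infty}\Pr\big(|\widehat\Xi-4|>4\varepsilon\big)\le\frac2{\mathcal M\varepsilon^2}, \tag{24}$$

where the probability is over $U$ and the samples. Table I compares the three inputs.

*Table I. Leading behavior for large $n$ in the Gaussian model. The first two rows are from [1].*

| Input | $\langle Y^2\rangle$ | $\langle Y^3\rangle$ | $\langle Y^3\rangle/\langle Y^2\rangle^2-1$ |
|---|---|---|---|
| Single photons | $n+1$ | $\frac{32\pi}{9\sqrt3}\,n\,(4/3)^n$ | $\frac{32\pi}{9\sqrt3\,n}(4/3)^n$ |
| Equal squeezing, $K\to\infty$ | $\sqrt{\pi n/2}$ | $8\,(4/3)^{n/2}$ | $\frac{16}{\pi n}(4/3)^{n/2}$ |
| Bell pairs | $4$ | $48$ | $2$ |

Equation (24) concerns only the number of samples from an ideal device. The probabilities $p_S$ must still be computed, and we make no claim about the hardness of reproducing the score classically.

## VI. CONCLUSIONS

In the dilute Gaussian model, Eq. (5) determines the growth of every moment of fixed real order $k>1$, for any input of definite photon number. At integer orders, the Hafnian rate of [1] is optimal among pure squeezed vacua. The permanent rate is the first member of the family $\Lambda_r$, which is optimal for independent pure sources of at most $r$ photons. Bell pairs already remove the exponential variance of the cross-entropy estimator. Partial distinguishability and the regime $m=O(n)$ are not treated here.

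## APPENDIX

**Fluctuations.** We keep the notation of Sec. III, and put $v=\ln V_j$ and $\ell(\rho)=\Phi(1-\rho,\rho)$. Equations (7), (9) and (10) give

$$v'=\kappa([q]-dq_*),\qquad[\tau]-d\tau_*=-\rho v'/k. \tag{A1}$$

Since $q\le\tau$, Eq. (10) also gives $0\le[q]\le d/(1+(k-1)\rho)$. Together with (7), this implies

$$-Cd\rho\le v'\le Cd(1-\rho). \tag{A2}$$

Let $\mathcal L=\Delta-\partial_s$, so that $\mathcal Lg=-q$ and $\mathcal L\mu_i=-\partial_iq$. Put $\chi=2\operatorname{Re}\sum_i\bar\mu_i\partial_iq$, and let $\|\cdot\|$ be the Frobenius norm. The product rule gives

$$\mathcal Lq=-\chi+\|\partial\partial g\|^2+\|H\|^2,\qquad \mathcal L(R^kq)=R^k\big(\kappa q^2+\mathcal Lq+k\chi\big).$$

Expanding $\partial_iq$ shows that $\chi$ is the second derivative of $t\mapsto g(x+t\bar\mu,s)$ at $t=0$, for real $t$ and with $\mu$ held fixed. Now

$$e^{|x|^2/s}R(x,s)=(\pi s)^{-K}\int|f_j(y)|^2\,e^{-|y|^2/s}\,e^{2\operatorname{Re}(\bar x\cdot y)/s}\,dy$$

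is log-convex in $x$. Hence $\chi\ge-2q/s$. Differentiating $\ell'=\kappa[q]$, and using $[q]\le d$, we get

$$\ell''\ge\kappa^2\operatorname{Var}q+\kappa\big[\|H\|^2\big]-Cd/s, \tag{A3}$$

where variances refer to $[\,\cdot\,]$.

By (8), $g$ is convex in $\ln s$, so $\partial_s\tau\ge-\tau/s$. Since $[\tau]\le d$, it follows that $\partial_s^2\Phi\ge k^2\operatorname{Var}\tau-kd/s$. On the other hand, homogeneity gives

$$\partial_s^2\Phi=-kd+2\rho\ell'+\rho^2\ell''\le\ell''+Cd/s.$$

Here we used $\ell'\le\kappa d$ and the bound $\ell''\ge-Cd/s$ from (A3). Since $\ell''=v''+O(d)$ by (7), there is a constant $C_1$ such that

$$\operatorname{Var}\tau+\operatorname{Var}q+\big[\|H\|^2\big]\le C\,(v''+C_1d/s). \tag{A4}$$

In particular, $v''+C_1d/s\ge0$.

**The cost of one row.** Write

$$\Omega(a)=(\tau-q+q\zeta)+\Big(\sum_{il}H_{il}a_i\bar a_l-\operatorname{tr}H\Big),$$

where $q\zeta=|a\cdot\mu|^2$. The second term is a centered Gaussian quadratic form of variance $\|H\|^2$. By hypercontractivity, its $L^k$ norm is at most $C\|H\|$. The triangle inequality, the equality case of (6), and (A1) give

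$$\frac{\|\Omega\|_k}{d\,w^{1/k}}\le1+C\frac{|v'|}d+CX,\qquad X=\frac{|\tau-[\tau]|+|q-[q]|+\|H\|}d.$$

We have $|v'|/d\le C$ and $X\le C/s$. The $k$-th power of the right side is therefore at most $1+C|v'|/d+Cs^{1-k}X$. Inserting this in (11) and using (A4), we find

$$\frac{V_{j+1}}{V_j}\le1+\frac Cd\Big(|v'|+s^{1-k}\sqrt{v''+C_1d/s}\Big). \tag{A5}$$

There is also a cruder bound. Since $\|\Omega\|_k\le\tau\|\zeta\|_k$ and $\tau\le2d$ at $\rho=\frac12$,

$$V_{j+1}(\tfrac12)\le CV_j(\tfrac12). \tag{A6}$$

This proves the upper bound in (5) for bounded $n$, so we may take $n$ large.

**A maximum principle.** Put $\epsilon=n^{-1/(2k+1)}\le\frac14$ and $J=n-\lceil\sqrt\epsilon\,n\rceil$. Then $d\ge\sqrt\epsilon\,n$ for $j\le J$. For $0<\beta<1$, to be chosen, define

$$W(\rho)=\sum_{j=0}^J\beta^jV_j(\rho).$$

By (A2), $(\ln W)'\ge-Cn\epsilon$ at $\rho=\epsilon$, and $(\ln W)'\le Cn\epsilon$ at $\rho=1-\epsilon$. For a large enough constant $C_2$, the function

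$$\ln W(\rho)-C_2\,n\epsilon\,(\rho-\tfrac12)^2$$

therefore attains its maximum over $[\epsilon,1-\epsilon]$ at an interior point $\rho_0$. At this point $W(\rho_0)\ge W(\frac12)$, $|(\ln W)'|\le Cn\epsilon$ and $(\ln W)''\le Cn\epsilon$.

Introduce the probabilities $\pi_j=\beta^jV_j(\rho_0)/W(\rho_0)$, and write $v_j=\ln V_j$. Then

$$(\ln W)'=\sum_j\pi_jv_j',\qquad(\ln W)''=\sum_j\pi_jv_j''+\operatorname{Var}_\pi(v_j').$$

Consequently,

$$\sum_j\pi_j\big(v_j''+C_1n/\epsilon\big)+\operatorname{Var}_\pi(v_j')\le Cn/\epsilon.$$

Every term on the left is nonnegative by (A4). Averaging (A5) with the weights $\pi_j$ and applying Cauchy–Schwarz, we obtain

$$\sum_j\pi_j\frac{V_{j+1}}{V_j}\le1+\frac C{\sqrt\epsilon\,n}\Big(n\epsilon+\epsilon^{1-k}\sqrt{n/\epsilon}\Big)\le1+\delta,\qquad\delta=C_3\sqrt\epsilon.$$

The constant $C_3$ does not depend on $\beta$, so we may choose $\beta=1/(1+2\delta)$. At $\rho_0$,

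$$W\le V_0+\beta\sum_{j=0}^J\beta^jV_{j+1}\le V_0+\beta(1+\delta)W.$$

Thus $W(\rho_0)\le(2+1/\delta)V_0(\rho_0)$. We also have $\beta^JV_J(\frac12)\le W(\rho_0)$. Using (A6) for the last $n-J$ rows,

$$\langle Y^k\rangle=V_n(\tfrac12)\le C^{n-J}e^{2\delta n}(2+1/\delta)\max_\rho V_0\le e^{C\sqrt\epsilon\,n}\max_\rho V_0.$$

Since $\sqrt\epsilon\,n=n^{1-1/(4k+2)}$, this completes the proof of (5).

**The contribution of the permutation matrices.** We prove (21). Constants may now depend on $r$ as well as $k$, but not on $D$.

Let $Q$ have off-diagonal mass $\epsilon$, and put $z=\sqrt Q$. Then $z_{\rm id}=1-\epsilon/2+O(\epsilon^2)$. The sum of $z_\sigma$ over the transpositions is at most $\sum_{a<b}\sqrt{Q_{ab}Q_{ba}}\le\epsilon/2$. Every other $z_\sigma$ is $O(\epsilon^{3/2})$. From (17),

$$\operatorname{per}z\le1+C\epsilon^{3/2},\qquad G(z)\le1-\frac r2\Big(1-\frac1D\Big)\epsilon+C\epsilon^{3/2}.$$

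We can therefore choose $\epsilon_0<1$ so that $B_{1/2}(Q)\le e^{-\epsilon/5}$ for all $\epsilon<\epsilon_0$ and $D\ge2$.

By hypothesis and (18), the terms of (3) with $Q\in\mathcal Q$ have an exponentially small sum. The remaining terms lie in $k!$ disjoint neighborhoods of the permutation matrices. These contribute equally, by symmetry under permutations of the columns.

Near the identity, let $j=n\epsilon$ be the off-diagonal sum of $A$. Since $\omega(A_{aa})\le\omega(n)$, Eq. (18) bounds the term by $C(1+j)^{k^2/2}e^{-j/5}$. This bound is summable over the off-diagonal entries. We may thus take the limit with those entries fixed, in which case

$$A!/n!^k\sim n^{-j}\prod_{a\ne b}A_{ab}!.$$

Every non-diagonal monomial of $\operatorname{per}z$ or of $G(z)$ has off-diagonal degree at least two. Those of degree two have off-diagonal part $z_{ab}z_{ba}$, with coefficient $1$ in $\operatorname{per}z$ and $r/D$ in $G$. If $A$ is symmetric, it follows that

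$$[z^A](\operatorname{per}z)^n\sim\frac{n^{j/2}}{\prod_{a<b}A_{ab}!},\qquad[z^A]G^{n/r}\sim\frac{(n/D)^{j/2}}{\prod_{a<b}A_{ab}!}.$$

If $A$ is not symmetric, fewer than $j/2$ factors are non-diagonal, and both coefficients are $o(n^{j/2})$.

The term therefore tends to $\prod_{a<b}D^{-A_{ab}}$ for symmetric $A$, and to zero otherwise. Summing these $k(k-1)/2$ geometric series and multiplying by $k!$ gives (21).

**An inequality for three replicas.** Let $k=3$, $r=D=2$ and $z=\sqrt Q$. Draw one column independently from each row of $Q$, and let $P_l$ be the probability of obtaining exactly $l$ distinct columns. Then $P_1+P_2+P_3=1$.

Let $b_2$ and $b_3$ be the sums of $z_\sigma z_{\sigma'}$ over the ordered pairs for which $\sigma^{-1}\sigma'$ is, respectively, a transposition and a 3-cycle. Then

$$(\operatorname{per}z)^2=P_3+b_2+b_3,\qquad G(z)=P_3+\tfrac12b_2+\tfrac14b_3. \tag{A7}$$

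We claim that $G(z)+(\operatorname{per}z)^2\le2$, or equivalently

$$6b_2+5b_3\le8(P_1+P_2). \tag{A8}$$

For distinct columns $a,b$, let $c$ be the third column, and put $\alpha_i^{ab}=z_{ib}\prod_{l\ne i}z_{la}$. Matching monomials gives

$$P_2=\sum_{a\ne b}\sum_i(\alpha_i^{ab})^2,\qquad b_2=\sum_{a\ne b}\sum_i\alpha_i^{ab}\alpha_i^{cb},\qquad3b_3=\sum_{a\ne b}\sum_{i\ne l}\alpha_i^{ab}\alpha_l^{cb}.$$

In the last identity, each monomial is the product of the six entries outside one permutation. It occurs six times on the right and twice in $b_3$.

The $3\times3$ matrix $F$ with diagonal entries $6$ and off-diagonal entries $5/3$ is positive definite. By Cauchy–Schwarz,

$$6b_2+5b_3=\sum_{a\ne b}\alpha^{ab}\cdot F\alpha^{cb}\le\sum_{a\ne b}\alpha^{ab}\cdot F\alpha^{ab}=6P_2+\tfrac{10}3\Sigma,$$

where $\Sigma=\sum_{a\ne b}\sum_{i<l}\alpha_i^{ab}\alpha_l^{ab}$.

We bound $\Sigma$ in two ways, both using $2xy\le x^2+y^2$. Directly, $\Sigma\le P_2$. Next, if $h$ is the row other than $i$ and $l$, then $\alpha_i^{ab}\alpha_l^{ab}=(z_{1a}z_{2a}z_{3a})\,\alpha_h^{ba}$, which gives $\Sigma\le3P_1+\frac12P_2$. Therefore

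$$\tfrac{10}3\Sigma\le\tfrac23P_2+\tfrac83\big(3P_1+\tfrac12P_2\big)=8P_1+2P_2,$$

and (A8) follows.

The arithmetic–geometric mean inequality now gives $B_{1/2}(Q)^2=G(z)(\operatorname{per}z)^2\le1$. Equality requires both factors to equal one. By (A7) this forces $b_2=b_3=0$ and $P_3=1$. The three rows of $Q$ then have disjoint supports, so $Q$ is a permutation matrix.
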